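# Uniform Coding Is Optimal for Point Process Filtering of Brownian Motion in Effective Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total firing rate of a neural population depends on the stimulus, a Bayesian decoder learns from the absence of spikes. We ask whether an encoder can profit from this at a fixed mean spike rate $R$. We use the exact filter and optimize over all Poisson population codes without feedback, leaving tuning widths and peak rates unconstrained. For a Brownian stimulus whose covariance satisfies $\operatorname{tr}\Sigma\ge4\|\Sigma\|$, the infimum of the steady-state mean square error is exactly $\operatorname{tr}\Sigma/R$ at every rate. Narrowly tuned uniform populations approach this value. For sufficiently regular stationary elliptic diffusions with $\operatorname{tr}\Sigma(x)>4\|\Sigma(x)\|$, the infimum over time-invariant codes is asymptotic to $(\mathrm E\sqrt{\operatorname{tr}\Sigma(X)})^2/R$ as $R\to\infty$. Some condition on the dimension is necessary: for scalar Brownian motion, a time-varying code beats uniform coding at a sequence of readout times. Dimensions two and three, and time-invariant scalar codes, remain open.

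## 1 Introduction

A sensory population that tracks a moving stimulus has a limited number of spikes to spend. The optimal encoding problem asks how its tuning curves should be chosen to minimize the Mean Square Error (MSE) of a Bayesian filter. Exact work on this problem has mostly assumed *uniform coding*, meaning that the total firing rate does not depend on the stimulus. With Gaussian tuning and linear dynamics the filter is then finite-dimensional [3], and tuning widths can be optimized [4, 5, 6].

Harel, Meir and Opper [1, 2] removed this assumption using a Gaussian approximation of the posterior. They showed that the lack of spikes can strongly improve decoding, and found numerically that it can move the best population away from the prior mode. For static stimuli, non-uniform populations have also been optimized through Fisher information [8, 9]. These works leave open whether a population designed to make its silence informative can beat a uniform one that fires equally often.

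Two effects compete. By Jensen's inequality, a stimulus-dependent rate lengthens the mean time since the last spike. It also lets the decoder exclude regions of high rate while it waits. Deciding between them requires a sharp bound on the error of an infinite-dimensional filter, valid for every code.

This paper contains three results. (i) For Brownian stimuli of *effective dimension* $\operatorname{tr}\Sigma/\|\Sigma\|$ at least four, we find the optimal error at every spike rate. No code, even a time-varying one, improves on the limit of narrowly tuned uniform populations. (ii) For regular stationary diffusions of effective dimension above four, we find the exact high-rate constant over time-invariant codes. It is attained by a population density proportional to the local noise amplitude, whatever the drift and the prior. (iii) We show that the pointwise-in-time bound behind (i) fails for a scalar stimulus.

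We know of no earlier matching lower bound over all Poisson codes for these stimuli. The constraint on mean population rate follows [6, 7, 8]. It differs from the setting of [1], where peak rates and tuning widths are fixed, so our results do not conflict with the shifts found there. The closest exact results concern event-triggered sampling [10, 11, 12], where a scalar Wiener process can be tracked with error $1/(6R)$. There the sampler knows its previous samples and controls their times, which a Poisson population cannot do. The value of silence for one particular history-dependent sampler is computed in [13].

The proof draws on three classical ideas: Burkholder's method of special functions [14], the logarithmic transformation of stochastic control [15], and the addition of null Lagrangians, known in the theory of composites as the translation method [16].

## 2 Problem formulation

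### 2.1 Poisson population codes

The state $X_t\in\mathbb R^n$ obeys
$$dX_t=A(X_t)\,dt+D(X_t)\,dW_t ,$$
where $D$ is symmetric and positive definite. We put $\Sigma=DD^T$. For matrices, $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Frobenius norm, and $D:M=\operatorname{tr}(D^TM)$.

A *code* is a measurable kernel $\lambda_t(x,d\theta)$ on a standard Borel space of marks. Given $X$, spikes form a Poisson process with intensity $\lambda_t(X_t,d\theta)\,dt$. The mark identifies the firing neuron, so finite and continuous populations with arbitrary tuning curves are included. The total rate and its mean are
$$r_t(x)=\int\lambda_t(x,d\theta),\qquad R_t=\mathrm E\,r_t(X_t).$$
We assume that $R_t$ is locally integrable. The uniform Gaussian code of rate $R$ is $\lambda(x,d\theta)=R\,\mathcal N(\theta;x,\Sigma_{\rm tc})\,d\theta$.

### 2.2 Optimal encoding and decoding

The error of the exact filter is
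$$\mathcal E_t=\inf_{\hat X}\mathrm E|X_t-\hat X|^2,$$
where $\hat X$ ranges over functions of the spike times and marks up to time $t$. The encoder seeks to minimize $\mathcal E_t$ for large $t$, subject to $R_t\le R$.

## 3 Neural decoding

### 3.1 Reduction to the last spike

Fix a window length $L\le t$. Let $T$ be the time since the last spike, capped at $L$.

**Lemma 1.** *For every bounded Borel set $Q$ and every estimator $\hat X$,*
$$\mathrm E\big[|X_t-\hat X|^2;X_t\in Q\big]\ge\inf_b\mathrm E\big[|X_{t-T}-X_t-b(X_{t-T},T)|^2;X_t\in Q\big].$$

*Proof.* Reveal the state path up to time $t-T$ to the decoder. By the compensation formula and the Markov property, the remaining path is then the diffusion started at $X_{t-T}$, reweighted by $\exp(-\int_{t-T}^tr_u(X_u)\,du)$. This law depends only on $(X_{t-T},T)$. So does the minimizer of the conditional loss. ∎

The function $b$ is the correction that the decoder infers from silence.

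### 3.2 Exact backward equations

We first study a periodic problem. Let $\Sigma$ be smooth and periodic with respect to a cubic lattice, and write $\langle\cdot\rangle$ for the average over a cell. Let $\bar X_s$ have generator $\mathcal L=\frac12\operatorname{div}(\Sigma\nabla)$ and start uniformly in a cell. Modulo the lattice it is stationary and reversible. It will represent $X_{t-s}$.

Let $B$ be its martingale part, with $B_0=0$. Let $T$ be its killing time at a periodic rate $r(\bar X_s,s)\ge0$, capped at $L$. A periodic decoder $b$ has risk
$$\mathcal R=\mathrm E|B_T-b(\bar X_T,T)|^2 .$$
Conditioning on $\bar X_s=x$ and on survival to time $s$, define
$$\varphi(x,s)=\mathrm E_{x,s}\,b(\bar X_T,T),\qquad S(x,s)=4e^{-L}+\mathrm E_{x,s}|B_T-B_s-b(\bar X_T,T)|^2 .$$
Then
$$S\ge|\varphi|^2+4e^{-L},\qquad \mathcal R=\langle S(\cdot,0)\rangle-4e^{-L}.\tag{1}$$
Put $\mathcal D=\partial_s+\mathcal L$. For smooth $r$ and $b$, the Feynman–Kac equation for $|z|^2-2z\cdot\varphi+S$, with $z=B_s$, gives
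$$\mathcal D\varphi=r(\varphi-b),\qquad \mathcal DS=r\big(S-|b|^2-4e^{-L}\big)-\operatorname{tr}\Sigma+2\operatorname{tr}(\Sigma\nabla\varphi).\tag{2}$$
Unlike the equations for the posterior moments, this system is closed and linear.

### 3.3 Information from lack of spikes

We choose units in which $\operatorname{tr}\Sigma$ is close to 4. Call $\Sigma$ *$(\varepsilon,\delta)$-admissible* on a set if one of the following holds there:

- $\Sigma$ is constant, $\delta I\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma=4$.
- $\Sigma$ is smooth, $\delta I\preceq\Sigma\preceq(1-\delta)I$, $4\le\operatorname{tr}\Sigma\le4+\varepsilon$ and $|\nabla\Sigma|\le\varepsilon$.

**Proposition 2.** *Let $\Sigma$ be periodic and $(\varepsilon,\delta)$-admissible, with $\varepsilon\le1$. For all measurable periodic $r\ge0$ and $b$ with $|b|\le K$,*
$$\mathcal R+4\int_0^Le^{-s}\langle r(\cdot,s)\rangle\,ds\ \ge\ 8-4(2+L)e^{-L}-C\varepsilon .$$
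*Here $C$ depends only on $n,\delta,K,L$, and $C=0$ if $\Sigma$ is constant.*

For constant $\Sigma$ and $L\to\infty$, equality holds at $r=1$, $b=0$. The proof, in Appendices A.1 and A.2, uses the function
$$\Theta(S,\varphi)=\min_{a\in\mathbb R^n}\Big\{4+4\log\frac{S-2a\cdot\varphi+\frac76|a|^2}{4}+\frac23|a|^2\Big\}.\tag{3}$$
It satisfies $\Theta\le S$. Because of the logarithm, the spike terms of (2) contribute at most $4r$ to $\mathcal D\Theta$, whatever the decoder. Silence enters through the term $\operatorname{tr}(\Sigma\nabla\varphi)$, which is absorbed after averaging over space. This last step is the only one that needs the dimension assumption.

Appendix A.3 removes the periodicity and gives the following local bound.

**Lemma 3.** *For all $\gamma,\delta>0$ there are $L,\ell,\varepsilon>0$ with the following property. Let $Q$ be a cube of side $\ell$ on which $\Sigma$ is $(\varepsilon,\delta)$-admissible and $|A|\le\varepsilon$. Suppose $t\ge L$, and $X_u$ has density at least $p$ on $Q$ for all $u\in[t-L,t]$. Then every code and estimator satisfy*
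$$\mathrm E\big[|X_t-\hat X|^2;X_t\in Q\big]+4\int_0^Le^{-s}\,\mathrm E\big[r_{t-s}(X_{t-s});X_{t-s}\in Q\big]ds\ge(8-\gamma)\,p\,|Q| .$$

## 4 Optimal neural encoding

The three theorems below are proved in Appendix A.4.

### 4.1 Optimal code for Brownian motion

**Theorem 1.** *Let $X_t=X_0+DW_t$, with $\mathrm E|X_0|^2<\infty$ and $\operatorname{tr}\Sigma\ge4\|\Sigma\|$. For every $R>0$, every code with $\sup_tR_t\le R$ satisfies*
$$\liminf_{t\to\infty}\mathcal E_t\ge\frac{\operatorname{tr}\Sigma}{R}.\tag{4}$$
*If only $\limsup_t t^{-1}\int_0^tR_u\,du\le R$ is assumed, the same bound holds for $\liminf_t t^{-1}\int_0^t\mathcal E_u\,du$. The uniform Gaussian code satisfies*
$$\limsup_{t\to\infty}\mathcal E_t\le\frac{\operatorname{tr}\Sigma}{R}+\operatorname{tr}\Sigma_{\rm tc}.$$

Thus the optimal error is $\operatorname{tr}\Sigma/R$, and it is approached by codes whose silence carries no information. The hypothesis holds for isotropic motion in every dimension $n\ge4$.

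### 4.2 Optimal population distribution for diffusions

For a stationary state and a time-invariant code, $\mathcal E_t$ decreases to a limit. Let $\mathcal E^*(R)$ be the infimum of this limit over time-invariant codes of mean rate at most $R$.

**Theorem 2.** *Let $A$ be locally bounded, and let $\Sigma$ be smooth, bounded and uniformly positive definite. Let $X$ be stationary, with a continuous density and $\mathrm E(|X_0|^2+|A(X_0)|^2)<\infty$. Assume that $\operatorname{tr}\Sigma(x)>4\|\Sigma(x)\|$ for all $x$, or that $\Sigma$ is constant and $\operatorname{tr}\Sigma\ge4\|\Sigma\|$. Then*
$$\lim_{R\to\infty}R\,\mathcal E^*(R)=\Big(\mathrm E\sqrt{\operatorname{tr}\Sigma(X_0)}\Big)^2 .$$
*The limit is attained by Gaussian tuning curves of width $1/R$ whose centers have density proportional to $\sqrt{\operatorname{tr}\Sigma(\theta)}$.*

For the stable linear dynamics of [1], in effective dimension at least four, uniform coding is therefore optimal to leading order.

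### 4.3 Low dimensions

**Theorem 3.** *Let $n=1$ and $X_t=X_0+DW_t$. For every $R>0$ there are a bounded initial state and a time-varying code with $R_t\equiv R$ such that $\liminf_t\mathcal E_t<D^2/R$.*

This code improves the error at a sequence of readout times. We make no claim about its time-averaged error.

Theorem 1 still limits the gain when $\operatorname{tr}\Sigma<4\|\Sigma\|$. Append three independent Brownian coordinates, each with variance rate $(4\|\Sigma\|-\operatorname{tr}\Sigma)/3$, and let every mark reveal them. Let $T_t$ be the time since the last spike, capped at $t$. Then (4) becomes
$$\liminf_{t\to\infty}\Big[\mathcal E_t+\big(4\|\Sigma\|-\operatorname{tr}\Sigma\big)\Big(\mathrm ET_t-\frac1R\Big)\Big]\ge\frac{\operatorname{tr}\Sigma}{R}.$$
So in every dimension, the gain over uniform coding is at most a fixed multiple of the added waiting time.

## 5 Conclusions

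Silence can be valuable to the decoder of a given population and still be of no use to an encoder that pays for every spike. Under a constraint on mean rate alone, we proved this at all rates for Brownian stimuli of effective dimension at least four. The same bound gives the optimal high-rate error for the diffusions of Theorem 2. We conjecture that (4) holds for time-invariant codes in every dimension. The second-order calculation at the end of the appendix supports this but does not prove it.

## A Appendix

### A.1 Proof of Proposition 2

**Smooth data.** We may assume that $r$ is integrable, since otherwise the bound is trivial. Smooth decoders bounded by $K$ approximate $b$ in $L^2$ of the law of $(\bar X_T,T)$. Replacing $r$ by $r'$ changes the joint law of the path and $T$ by at most $\int_0^L\langle|r-r'|\rangle\,ds$ in total variation. Also, $\sup_{s\le L}|B_s|$ has all moments. It therefore suffices to treat smooth $r$ and $b$, for which $S$ and $\varphi$ are smooth.

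**The minimizer in (3).** Put $\Gamma=S-2a\cdot\varphi+\frac76|a|^2$. At a critical point $a$, define
$$U=\frac4\Gamma,\quad \xi=\log U,\quad \rho=\frac{|a|^2}{144},\quad V=\frac{7U+4}{6},\quad Y=V-\frac12,\quad Z=Y+2 .$$
The critical point equation is $U\varphi=Va$. By (1), $\Gamma\ge|\varphi-a|^2+|a|^2/6$. Together these give
$$\rho\le\bar\rho(U):=\frac{U}{7U^2+8U+16}.\tag{5}$$
With $z=7U$, the inequality $z^2\ge6z-9$ gives
$$\frac{6Y}{\bar\rho}=z^2+9z+120+\frac{112}z\ge111+15z+\frac{112}{z}>192 .$$
Hence
$$Y>32\rho.\tag{6}$$
At a critical point the Hessian is $2VI-\frac49aa^T\succeq(2V-64\rho)I$, which is positive definite. All critical points lie on a line containing $0$ and $\varphi$. By symmetry they are exactly the critical points of the restriction to that line. They are all strict minima, so there is only one. It depends smoothly on $(S,\varphi)$, and
$$\Theta=4-4\xi+96\rho,\qquad\partial_S\Theta=U,\qquad\partial_\varphi\Theta=-2Ua .$$
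Comparison with $a=0$ gives $\Theta\le S$ and $\Gamma\le S$. By (1), $\Gamma\ge4e^{-L}$, so $\Theta\ge4(1-L)$. In particular, $U$, $1/U$ and $a$ are bounded in terms of $K$ and $L$.

**Evolution of $\Theta$.** Let $D_j$ be the columns of $D$. On the functions $U,S,\varphi,a,\xi$, a subscript $j$ denotes the derivative along $D_j$. The chain rule gives
$$\mathcal D\Theta=U\,\mathcal DS-2Ua\cdot\mathcal D\varphi+\tfrac12\sum_j\big[U_jS_j-2(Ua)_j\cdot\varphi_j\big].$$
By (2), the terms containing $r$ add up to
$$r\big(4-U|b-a|^2-\tfrac16U|a|^2-4Ue^{-L}\big)\le4r .$$
Differentiating $U\varphi=Va$ and $S=4/U+2a\cdot\varphi-\frac76|a|^2$ gives
$$U\varphi_j=Va_j-\tfrac23\xi_ja,\qquad U(S_j-2a\cdot\varphi_j)=-4\xi_j+\tfrac43a\cdot a_j .$$
Let $M=-(\nabla a)D$, with columns $M_j=-a_j$. Substitution yields
$$4r-\mathcal D\Theta\ge U|D|^2+V|M|^2+2V\,D:M+\sum_j\Big[2\xi_j^2+\tfrac43\xi_j\,a\cdot(M_j+D_j)\Big].\tag{7}$$

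**Two averaging identities.** Suppose first that $\Sigma$ is constant. With $\beta=(U+10)/6-9\rho$, the function
$$\operatorname{div}(2\beta\Sigma a)=-2\beta\,D:M+\sum_j\Big(\tfrac13U\xi_j+\tfrac14a\cdot M_j\Big)\,a\cdot D_j\tag{8}$$
has average zero.

Two integrations by parts show that every smooth periodic vector field $G$ satisfies $\langle(\operatorname{div}G)^2\rangle=\langle\operatorname{tr}((\nabla G)^2)\rangle$. For $G=\Sigma a$ this gives
$$\langle(D:M)^2\rangle=\langle\operatorname{tr}((D^TM)^2)\rangle\le\|\Sigma\|\langle|M|^2\rangle\le\langle|M|^2\rangle.\tag{9}$$

Add $\Theta-8$ to both sides of (7). To the right side add (8) and $\frac12[(D:M)^2-|M|^2]$, and then minimize over each $\xi_j$. Write $a=|a|e$ with $|e|=1$, and put $v=D^Te$, $w=M^Te$. We obtain
$$\langle\Theta-\mathcal D\Theta+4r-8\rangle\ge\langle J(D,M)\rangle,\tag{10}$$
where
$$\begin{aligned}J(D,M)={}&U|D|^2-4-4\log U+96\rho+Y|M|^2+\tfrac12(D:M)^2\\&+2(U-1+9\rho)\,D:M+36\rho\,v\cdot w-2\rho\,|4w+(4+U)v|^2 .\end{aligned}$$

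**Claim.** *If $U>0$, $0\le\rho\le\bar\rho(U)$, and $D$ is invertible with $|D|^2=4$ and $\|D\|\le1$, then $J(D,M)\ge0$ for every $M$ and every unit vector $e$.*

The claim is proved in A.2. It makes the left side of (10) nonnegative.

**Variable $\Sigma$.** There are three additional errors.

1. Equation (8) acquires the term $2\beta a\cdot\operatorname{div}\Sigma=O(\varepsilon)$.
2. Since $\nabla(\Sigma a)=\Sigma\nabla a+O(\varepsilon)$, inequality (9) becomes
$$\langle(D:M)^2\rangle\le(1-\delta)\langle|M|^2\rangle+C\varepsilon\langle1+|M|\rangle\le\langle|M|^2\rangle+C'\varepsilon .$$
3. With $\omega=|D|^2/4\in[1,1+\varepsilon]$, the claim gives
$$J(D,M)\ge\omega J\big(D/\sqrt\omega,M/\sqrt\omega\big)+(\omega-1)(4+4\xi-96\rho)\ge-C\varepsilon .$$

The left side of (10) is therefore at least $-C\varepsilon$.

**Integration.** Since $\langle\mathcal L\Theta\rangle=0$, we have shown that
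$$-\frac{d}{ds}\big(e^{-s}\langle\Theta\rangle\big)\ge e^{-s}\big(8-4\langle r\rangle-C\varepsilon\big).$$
Integrate over $[0,L]$. Use $\Theta\ge4(1-L)$ at $s=L$, and use $\Theta\le S$ and (1) at $s=0$. This gives the proposition. ∎

### A.2 Proof of the claim

#### A.2.1 Reduction to scalars

Put $p=\frac14D:M$ and $M=pD+M'$, so that $D:M'=0$. Write $y=|v|^2\in(0,1]$ and $M'^Te=\tau v+w^\perp$ with $w^\perp\perp v$. The matrices $(I-ee^T)D$ and $(I-ee^T)M'$ have inner product $-\tau y$, and the first has squared norm $4-y$. By Cauchy–Schwarz,
$$|M|^2\ge4p^2+|w^\perp|^2+\frac{4y\tau^2}{4-y}.$$
Also
$$9v\cdot w-\tfrac12|4w+(4+U)v|^2=-\tfrac12\big|4w+(U+\tfrac74)v\big|^2-cy,$$
where $c=\frac12[(U+4)^2-(U+\frac74)^2]>0$.

In $J/4$, the vector $w^\perp$ contributes $(Y/4-8\rho)|w^\perp|^2$, which is nonnegative by (6). With $s=4p+U+\frac74$, the terms involving $y$ or $\tau$ are
$$y\Big[\frac{Y\tau^2}{4-y}-\frac\rho2(4\tau+s)^2-\rho c\Big].$$
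Their minimum over $\tau$ is
$$-\frac{\rho s^2Yy}{2(Y-32\rho+8\rho y)}-\rho cy .$$
By (6) this is nonincreasing in $y$, so we may take $y=1$. With $m=p+\tau$, it remains to prove that for all real $p$ and $m$,
$$\begin{aligned}F:={}&U-1-\log U+Zp^2+2(U-1)p+\tfrac Y3(m-p)^2\\&+\rho\Big[18p+9m+24-\tfrac12(4m+4+U)^2\Big]\ge0 .\end{aligned}$$
Since $F$ is affine in $\rho$, we need only check $\rho=0$ and $\rho=\bar\rho$. Recall that $z=7U$, $Y=(1+z)/6$ and $Z=(13+z)/6$.

#### A.2.2 The case $\rho=0$

Define
$$q=\frac{1-U}{Z}=\frac{20}{7Z}-\frac67,\qquad h=U-1-\log U-Zq^2=\frac{6Z+100-400/Z}{49}-\log U .$$
The minimum of $F$ is $h$. We have
$$U-1-\log U\ge\frac{3(U-1)^2}{4U+2},$$
because the difference vanishes at $U=1$ and has derivative $(U-1)^3/(U(2U+1)^2)$. Hence
$$h\ge Zq^2\,\frac{9-U}{8U+4}.\tag{11}$$
This settles $U\le9$. For $U>9$, the bound $\log U\le U/7+\log7-1$ gives $h\ge1.36-8.17/Z>0$.

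#### A.2.3 The case $\rho=\bar\rho$

Now $1/\rho=z+8+112/z$. Put
$$\sigma=4q+4+U=\frac{6Z-9+80/Z}{7},\qquad f=\frac{Y}{Y+3Z}=\frac{1+z}{40+4z},$$
$$\nu=\frac{243\rho}{Y+3Z}=\frac{364.5}{z^2+18z+192+1120/z}.$$
Minimizing over $p$ gives
$$F/\rho\ge\alpha(m-q)^2-\Lambda(m-q)+\Omega,$$
where
$$\alpha=\frac{Zf}{\rho}-8=\frac{(z^2+9z+120+112/z)(13+z)}{24(10+z)}-8,$$
$$\Lambda=4\sigma-9-18f,\qquad \Omega=27q+24-\frac{\sigma^2}2-\nu+\frac h\rho .$$
We show that $\alpha>0$ and $4\alpha\Omega\ge\Lambda^2$. Throughout, $\sigma>4.9$ and $f<1/4$, so $\Lambda>0$. The inequality $z^2\ge12z-36$ and the arithmetic–geometric mean inequality give $\nu\le0.7$.

**Range $U\le1$.** First, $\alpha\ge1.9$, because
$$24z(10+z)(\alpha-1.9)=(z-3)^2(z^2+28z+158.4)-5.6(z-3)+13.6>0 .$$
Here $0\le q\le6/13$. As functions of $q$, $U=(6-13q)/(6+7q)$ is convex and $f=(8-14q)/(68-14q)$ is concave. Their chords give
$$\sigma\le5+\tfrac{11}6q,\qquad\Lambda\le8.9+11q .$$
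Using $z^2\ge14z-49$, we get
$$6Z/\rho=z^2+21z+216+1456/z\ge167+35z+1456/z\ge618 .$$
So (11) gives $h/\rho\ge68q^2$, and $\Omega\ge10.8+17.8q+66q^2$. Therefore
$$4\alpha\Omega-\Lambda^2\ge2.8-61q+380q^2>0,$$
since the discriminant is negative.

**Range $1\le U\le2$.** Convexity gives $\sigma\le46/9$, and $f\ge2/17$. Hence $\Lambda^2<88$ and $\Omega\ge10.23+27q$. Moreover,
$$\alpha+8\ge\tfrac3{64}\big(z^2+9z+120+112/z\big),$$
and the right side increases in this range. For $U\le3/2$ we get $\alpha\ge3.6$ and $\Omega\ge6.7$. For $U\ge3/2$ we get $\alpha\ge7.7$ and $\Omega\ge4.2$. In both cases $4\alpha\Omega>96$.

**Range $U\ge2$.** Here $q\le-2/9$ and $f\ge5/32$, so $\Lambda\le4U+1$. Since $z^2+9z+120\ge(z-1)(z+10)$,
$$24\alpha\ge z^2+12z-75=49U^2+84U-75 .$$
It follows that $\Lambda^2/(4\alpha)\le2$. Also $\nu\le0.51$. Finally, $1/\rho\ge40Z/7$, because $z+2352/z>92$. As $h\ge0$, it suffices to prove
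$$h\ge\frac7{40Z}\Big(\frac{\sigma^2}2-27q-21.4\Big)=\frac1{560}\Big(36Z-108+\frac{1211.8}Z-\frac{9000}{Z^2}+\frac{6400}{Z^3}\Big)\tag{12}$$
for $Z\ge9/2$.

From $U=(6Z-13)/7$ we have
$$\log U\le\log Z-\log\frac76-\frac{13}{6Z}-\frac{169}{72Z^2}.$$
So the left side of (12) minus the right side is at least
$$g(Z)=0.058Z+2.387-\frac{8.17}Z+\frac{18.4}{Z^2}-\frac{11.5}{Z^3}-\log Z .$$
The function
$$k(Z)=Z^3g'(Z)=0.058Z^3-Z^2+8.17Z-36.8+34.5/Z$$
is increasing for $Z\ge9/2$, since $k'\ge2.4-34.5/Z^2>0$. It satisfies $k(8)<0<k(9)<2$. Thus $g$ has its minimum in $[8,9]$, and
$$\min g\ge g(9)-2/8^3>0.015-0.004>0 .$$
This proves the claim. ∎

### A.3 Proof of Lemma 3

By Lemma 1, it suffices to consider $\hat X=X_{t-T}-b(X_{t-T},T)$. Let $Q'\subset Q''\subset Q$ be concentric cubes of sides $\ell-2K-2$, $\ell-2$ and $\ell$. The constant $K$ is chosen below.

We build a periodic reference problem with cell $Q$. On $Q\setminus Q''$, interpolate smoothly between $\Sigma$ and its value at the center of $Q$, and extend periodically. The result is $(C\varepsilon,\delta)$-admissible, with $C=C(n,\ell)$. Extend $r_{t-s}|_Q$ periodically. Project $b|_Q$ onto the ball of radius $K$ and extend it periodically to $\tilde b$.

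Run the reference diffusion over $[t-L,t]$ from a uniform point of $Q$, and denote its expectation by $\tilde{\mathrm E}$. By reversibility, its time reversal is the problem of Section 3.2.

Let $\Delta$ be the diameter of the path over the window, and put
$$E=\{X_{t-L}\in Q',\ \Delta\le K\},\qquad H=|X_{t-T}-X_t-\tilde b(X_{t-T},T)|^2 .$$
On $E$ the path stays in $Q''$, and $H\le\min(4K^2,|X_t-\hat X|^2)$.

In $Q''$ the two diffusions have the same diffusion matrix, and their drifts differ by $O(\varepsilon)$. Start both at the same point and stop them on leaving $Q''$. By Girsanov's theorem and Pinsker's inequality, their laws differ by $O(\varepsilon)$ in total variation. Given a path in $E$, the law of $T$ is the same in both models. Hence
$$\mathrm E\big[|X_t-\hat X|^2;X_t\in Q\big]\ge p|Q|\big(\tilde{\mathrm E}[H;E]-O(\varepsilon)\big).$$
Furthermore,
$$\tilde{\mathrm E}[H;E^c]\le4\tilde{\mathrm E}[\Delta^2;\Delta>K]+\frac{4K^2n(2K+2)}{\ell}.\tag{13}$$
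The reference drift is $O(\varepsilon)$, so $\tilde{\mathrm E}H=\mathcal R+O(\varepsilon)$. The density assumption gives
$$\mathrm E\big[r_{t-s}(X_{t-s});X_{t-s}\in Q\big]\ge p|Q|\,\langle r_{t-s}\rangle .$$

Now apply Proposition 2. Choose $L$ so that $4(2+L)e^{-L}<\gamma/4$. For drifts bounded by one and $\Sigma\preceq I$, the moment $\tilde{\mathrm E}\Delta^4$ is bounded in terms of $n$ and $L$. We can therefore choose $K$, and then $\ell$, to make each term on the right of (13) smaller than $\gamma/4$. Finally, choose $\varepsilon$ so that the remaining errors total less than $\gamma/4$. ∎

### A.4 Proofs of the encoding theorems

**Theorem 1.** Rescale time and space so that $R=1$ and $\operatorname{tr}\Sigma=4$. Then $\|\Sigma\|\le1$. Tile $\mathbb R^n$ by the cubes of Lemma 3. Let $p_Q(t)$ be the infimum of the density of $X_u$ over $Q$ and $u\in[t-L,t]$.

As $t\to\infty$, we have $\sum_Qp_Q(t)|Q|\to1$. For deterministic $X_0$ this follows from the Gaussian density, which varies on the spatial scale $\sqrt t$. Fatou's lemma gives the general case. Summing Lemma 3 over the cubes,
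$$\mathcal E_t+4\int_0^Le^{-s}R_{t-s}\,ds\ge8-\gamma-o(1).$$
Since $\gamma$ is arbitrary, this gives (4). Averaging over $t$ gives the time-averaged bound.

For the uniform code, estimate $X_t$ by the last mark, or by $0$ if there is none. Spike times are independent of $X$, and the time since the last spike tends to an exponential variable of mean $1/R$. The error therefore tends to $\operatorname{tr}\Sigma/R+\operatorname{tr}\Sigma_{\rm tc}$. ∎

**Theorem 2.** Put $\kappa=\mathrm E\sqrt{\operatorname{tr}\Sigma(X_0)}$ and fix $\gamma\in(0,1/4)$. Choose a compact box that contributes at least $(1-\gamma)\kappa$ to this expectation. Partition it into small boxes, and on each let $d$ be the minimum of $\operatorname{tr}\Sigma$.

On a small box put $R_d=R\sqrt d/\kappa$. Measure time in units of $1/R_d$ and length in units of $\sqrt{d/(4R_d)}$. The diffusion matrix becomes $4\Sigma/d$, while its gradient and the drift become $O(R^{-1/2})$. By compactness, one $\delta>0$ serves for all sufficiently fine partitions.

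Take $L,\ell,\varepsilon$ from Lemma 3, fix a fine enough partition, and let $R$ be large. Each small box can then be tiled, up to a vanishing boundary layer, by cubes to which the lemma applies. In the original units it gives
$$\mathrm E\big[|X_t-\hat X|^2;X_t\in Q\big]+\frac{\kappa^2}{R^2}\,\mathrm E\big[r(X_0);X_0\in Q\big]\ge(2-\gamma)\frac{\kappa}{R}\sqrt d\;p_Q|Q|,$$
where $p_Q$ is the minimum of the stationary density on $Q$. By continuity, $\sum_Q\sqrt d\,p_Q|Q|\ge(1-2\gamma)\kappa$ for a fine partition and large $R$. Summing over cubes and letting $\gamma\to0$ gives $\liminf_RR\,\mathcal E^*(R)\ge\kappa^2$.

For the upper bound, take
$$\lambda(x,d\theta)\propto\sqrt{\operatorname{tr}\Sigma(\theta)}\;\mathcal N(\theta;x,R^{-2}I)\,d\theta,$$
normalized to mean rate $R$. The functions $\bar r_R=r/R$ are bounded above and away from zero, uniformly in $R$. They converge locally uniformly to $\bar r=\sqrt{\operatorname{tr}\Sigma}/\kappa$.

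Estimate the state by the last mark. In $L^2$, this mark lies within $O(1/R)$ of the state at the last spike. By the compensation formula, $R$ times the steady-state error of holding that state is
$$\int_0^\infty\mathrm E\Big[\bar r_R(X_0)\,e^{-\int_0^s\bar r_R(X_{u/R})\,du}\;R\,|X_{s/R}-X_0|^2\Big]ds .$$
We have $\sqrt R\,(X_{s/R}-X_0-D(X_0)W_{s/R})\to0$ in $L^2$, and $R\,\mathrm E|X_{s/R}-X_0|^2\le C(s+s^2)$ for $R\ge1$. By dominated convergence, the integral tends to $\mathrm E[\operatorname{tr}\Sigma(X_0)/\bar r(X_0)]=\kappa^2$. ∎

**Theorem 3.** Rescale so that $D=R=1$. In the backward problem with $L=\infty$, take
$$r(x,s)=1+\eta\,v(s)\cos kx,$$
where $v$ is smooth and compactly supported in $(0,\infty)$ and $\eta$ is small. Put $\omega=k^2/2$. Define
$$u(x,s)=\mathrm P(T>s\mid\bar X_s=x),\qquad m(x,s)=\mathrm E[B_s1_{T>s}\mid\bar X_s=x],$$
with $x$ taken modulo $2\pi/k$. These functions solve
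$$\partial_su=\tfrac12u_{xx}-ru,\qquad\partial_sm=\tfrac12m_{xx}-rm-u_x,\qquad u(\cdot,0)=1,\quad m(\cdot,0)=0 .$$
Since $\mathrm EB_T^2=\mathrm ET$, the bounded decoder $b=m/u$ has risk $\mathcal R=\int_0^\infty\langle u-rm^2/u\rangle\,ds$.

To first order in $\eta$,
$$u=e^{-s}(1+\eta\zeta\cos kx),\qquad m=e^{-s}\eta ky\sin kx,$$
where $\zeta'=-\omega\zeta-v$, $y'=-\omega y+\zeta$ and $\zeta(0)=y(0)=0$. Integrating $\partial_s\langle u\rangle=-\langle ru\rangle$ gives $\int\langle u\rangle\,ds$ to second order, and hence
$$\mathcal R=1+\frac{\eta^2}2\int_0^\infty e^{-s}\Big[\big(\omega+\tfrac12\big)\zeta^2-2\omega y^2\Big]ds+O(\eta^3).\tag{14}$$
The expansion is justified because $\int_0^s(r-1)$ is $O(\eta)$, uniformly in $s$ and the path.

Take $\omega=1/4$ and $y=e^{s/2}\psi$ with $\psi\in C_c^\infty(0,\infty)$, and define $\zeta$ and $v$ by the equations above. Then $\zeta=e^{s/2}(\psi'+\frac34\psi)$, and the integral in (14) equals
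$$\frac34\int(\psi')^2-\frac5{64}\int\psi^2 .$$
This is negative for a sufficiently dilated bump $\psi$. So $\mathcal R<1$ for small $\eta$, and we may also assume $r\ge1/2$.

Let $X_0$ be uniform on $[0,2\pi/k]$. Choose times $0=t_0<t_1<\cdots$ whose gaps exceed $\max\operatorname{supp}v$ and tend to infinity. On $(t_{j-1},t_j]$ use the total rate $r(x,t_j-t)$, with marks equal to the state. Then $R_t\equiv1$. At time $t_j$ use the decoder above, or the estimate $0$ if there has been no spike. Silent periods have exponential tails, so $\limsup_j\mathcal E_{t_j}\le\mathcal R<1$. ∎

*Remark.* For the time-invariant perturbation $v\equiv1$, the integral in (14) is
$$\frac{1-5\omega+2\omega^2+20\omega^3+8\omega^4}{(1+\omega)^2(1+2\omega)^3},$$
which is positive for every $\omega>0$. The margin is small. At $\omega=1/4$, silence recovers about 95% of the loss caused by longer waiting times.
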